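\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Fs}{\mathcal{F}}
\newcommand{\St}{\mathcal{S}}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{exmp}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\title{\textbf{The Complexity of Maximizing Slice-Volumes\\ of Semialgebraic Sets}}
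\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding the largest affine hyperplane slice of a bounded semialgebraic set. For a set in $\R^n$ described by $s$ polynomials of degree $d$ with $\tau$-bit coefficients, a deterministic algorithm finds a slice whose volume is within $2^{-p}$ of the supremum in time $(sd)^{O(n^2)}p^{O(n)}\tau^{O(1)}$. The problem is therefore solvable in polynomial time in every fixed dimension, with no assumption of convexity, smoothness or genericity. Under the Exponential Time Hypothesis, the exponent $n^2$ is optimal up to a constant factor. The algorithm rests on a uniform approximation theorem: the volume of the fibers of any semialgebraic family is within $2^{-p}$ of a computable piecewise rational function whose degree is quadratic in $p$ and singly exponential in the number of variables. The approximation holds at every parameter, including those with degenerate fibers.
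\end{abstract}

\section{Introduction}

Let $L\subset\R^n$ be a semialgebraic set inside the unit ball, with $n \ge 2$. We consider the slice-volume problem of Miller, Meroni, Tacchi and Velasco \cite{MMTV} at a prescribed accuracy.

\begin{prob}\label{prob:slice}
Given $L$ and an integer $p\ge1$, approximate
\begin{equation}
P^*=\sup_{\theta\in S^{n-1},\ t\in[-1,1]}\Vol_{n-1}\bigl(L\cap\{\theta\cdot x=t\}\bigr)
\end{equation}
within $2^{-p}$, and find a hyperplane whose slice has volume at least $P^*-2^{-p}$.
\end{prob}

For polytopes, Brandenburg, De Loera and Meroni \cite{BDM} find the largest slice in polynomial time when $n$ is fixed, and prove \#P-hardness when $n$ varies. Their method depends on the slice-volume being a semialgebraic function of $(\theta,t)$. Once the boundary of $L$ is curved, this function is usually transcendental. It may also be singular or discontinuous exactly where it is largest.

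The work in \cite{MMTV} treats compact semialgebraic sets by a hierarchy of semidefinite programs, built on the volume hierarchy of \cite{HLS} and the Stokes constraints of \cite{TLH}. A related hierarchy for volume optimization appears in \cite{JL}. The bounds of \cite{MMTV} converge to $P^*$, but no rate is given there. For a single volume, the rates in \cite{STL} lead to programs of size exponential in $p$, and geometric convergence is shown in \cite{HL} for quasi-homogeneous sublevel sets. Volumes can also be approximated by first-order formulas based on sampling \cite{Koiran,KM}, whose size is again exponential in $p$.

Lairez, Mezzarobba and Safey El Din \cite{LMS} use Picard--Fuchs equations to compute the volume of one fixed set in time nearly linear in $p$; see \cite{RW} for a refinement for convex bodies. The conclusion of \cite{MMTV} asks whether this approach can be adapted to slice-volume optimization. Fast evaluation does not answer the question. A grid search needs exponentially many evaluations in $p$, and it can miss the optimum entirely (Example~\ref{ex:lines}).

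We replace the whole objective by one that real algebraic geometry can optimize. Stokes identities yield a linear differential system for an integral transform of the volume. We solve this system by truncated power series along a few rays that are fixed in advance, so that the result is a rational function of the input coefficients. For any given input some rays may meet singularities, but most do not, and a rational majority vote discards the failures. Hodge theory makes the error bound uniform over all inputs.

The contributions are the following:
\begin{itemize}
\item An algorithm for Problem~\ref{prob:slice} with running time $(sd)^{O(n^2)}p^{O(n)}\tau^{O(1)}$ for every semialgebraic $L$ (Theorem~\ref{thm:upper}).
\item A proof that the exponent $n^2$ is optimal up to a constant factor under the Exponential Time Hypothesis (Theorem~\ref{thm:lower}). Deciding whether $L$ is empty only needs the exponent $O(n)$.
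\item A uniform piecewise rational approximation of the fiber volumes of any semialgebraic family, of degree $O(p^2)$, which is the optimal order in $p$ (Theorem~\ref{thm:family}).
\item An approximate elimination procedure for nested integrals, suprema and infima (Theorem~\ref{thm:nested}).
\end{itemize}
We know of no published algorithm for Problem~\ref{prob:slice} on general semialgebraic sets that is polynomial in $p$ and the input size in fixed dimension.

Several ingredients come from earlier work. The reduction of differential forms and the deformation from a Fermat hypersurface go back to Dwork and Griffiths \cite{Griffiths}, and are used for computation in \cite{BLS,Sertoz}. The growth estimate for flat sections is due to Griffiths and Schmid \cite{GS,Schmid}, and we prove it in the manner of Simpson \cite{Simpson}. Its version for curves was recently applied to zeros of Abelian integrals \cite{Abelian}. Degree $O(p^2)$ is the rate in Newman's approximation of $|x|$ \cite{Newman}; see \cite{BHH} for multivariate results of this type. The complex cells of Binyamini and Novikov \cite{BN} give analytic descriptions of semialgebraic families of polynomial size in fixed dimension. Our construction uses no cylindrical decomposition, which keeps the exponent at $O(n^2)$. The lower bound combines Erickson's modified moment curve \cite{Erickson} with the hardness of $k$-SUM due to P\u{a}tra\c{s}cu and Williams \cite{PW}.

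Section~\ref{sec:prelim} collects notation and the results that we quote. Section~\ref{sec:slice} states the main theorems and writes slices as fibers. Section~\ref{sec:stokes} derives the differential system, and Section~\ref{sec:rational} builds the rational approximants. Section~\ref{sec:complexity} proves both complexity bounds. Section~\ref{sec:extensions} gives extensions and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:hodge} proves the stability estimate, and Appendix~\ref{app:bits} accounts for bit sizes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $a..b$ for the integers from $a$ to $b$, $\ii$ for the imaginary unit, $|\cdot|$ for the Euclidean norm, and $B^n_R$ for the closed ball of radius $R$. For a polynomial $h$, the norm $\|h\|$ is the sum of the absolute values of its coefficients. Matrices carry the operator norm. The degree of a quotient $U/W$ is the larger of the two total degrees. We set $\sign 0=0$ and $0^0=1$. Constants in $O(\cdot)$ are absolute, and those in $O_n(\cdot)$ may depend on $n$.

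The indicator function of $L$ is $I_L$. The objective of Problem~\ref{prob:slice} is the Radon transform $\Rad I_L(\theta,t)$, on the domain $\Omega=S^{n-1}\times[-1,1]$.

A semialgebraic set has \emph{complexity} $(s,d,\tau)$, with $d\ge2$, if it is given by a Boolean combination of sign conditions on $s$ integer polynomials of degree at most $d$, where $\tau$ bounds both the bit size of the coefficients and the number of atoms and connectives. Polynomials are given by their coefficients. Time means the number of bit operations.

\subsection{Real Algebraic Geometry}

The \emph{cells} of a list of polynomials are the nonempty sets on which the list has a prescribed sign vector.

\begin{prop}[Theorems 13.22 and 14.16 of \cite{BPR}]\label{prop:bpr}
Let $s$ polynomials in $k\ge1$ variables have degree at most $d\ge2$ and $\tau$-bit integer coefficients. They have $(sd)^{O(k)}$ cells. The sign vector of each cell and a real algebraic point in it can be computed in total time $(sd)^{O(k)}\tau^{O(1)}$. Two blocks of quantifiers can be eliminated from a formula of complexity $(s,d,\tau)$ with $k\ge2$ variables in time $(sd\tau)^{k^{O(1)}}$.
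\end{prop}

\begin{prop}[Brudnyi and Ganzburg \cite{BG}]\label{prop:remez}
Let $K\subset\R^N$ be a convex body and let $E\subseteq K$ have positive measure. Every real polynomial $h$ of degree at most $D$ satisfies $\sup_K|h|\le\bigl(4N\Vol K/\Vol E\bigr)^D\sup_E|h|$.
\end{prop}

\subsection{Residues and Hodge Theory}

This material is only used in Appendix~\ref{app:hodge}; see \cite{Voisin} for background. Let $f$ be a complex form of degree $D$ in $N\ge4$ variables whose zero set $X\subset\mathbb P^{N-1}$ is smooth. Let $H$ be the primitive part of $H^{N-2}(X,\CC)$. It has a Hodge filtration $F^\bullet$ and a nondegenerate pairing $Q(u,v)=\int_Xu\wedge v$. For a form $P$ of degree $jD-N$, put
\[
[P]=(j-1)!\,\Res\frac{P\,\Xi}{f^j}\in H,\qquad \Xi=\sum_{i=1}^N(-1)^{i-1}x_i\,dx_1\wedge\dots\wedge\widehat{dx_i}\wedge\dots\wedge dx_N .
\]
Here $\Res$ is $1/(2\pi\ii)$ times integration over the circle fibers of a thin tube around $X$.

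\begin{prop}[Griffiths \cite{Griffiths}; Carlson and Griffiths \cite{CG}]\label{prop:griffiths}
For $j\in1..(N-1)$, the class $[P]$ lies in $F^{N-1-j}$, and $P\mapsto[P]$ identifies the part of degree $jD-N$ of $\CC[x]/(\partial_1f,\dots,\partial_Nf)$ with $F^{N-1-j}/F^{N-j}$. Let $P'$ have degree $j'D-N$. If $j+j'<N$ then $Q([P],[P'])=0$. If $j+j'=N$ then
\[
Q([P],[P'])=\pm(2\pi\ii)^{N-2}D\;\mathrm{res}_0\frac{PP'\,dx}{\partial_1f\cdots\partial_Nf},
\]
where the Grothendieck residue is normalized by $\mathrm{res}_0\,dx/(x_1\cdots x_N)=1$.
\end{prop}

The \emph{Hodge norm} $\|v\|$ of $v\in H$ is the least $L^2$ norm of a closed form representing $v$, for the Fubini--Study metric. It satisfies $|Q(u,v)|\le\|u\|\|v\|$. By Weil's formula for the star operator, it is also the norm defined by $Q$ and the Hodge decomposition $H=\bigoplus H^{a,b}$.

\begin{prop}[\cite{Schmid,Voisin}]\label{prop:vhs}
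Let $X_z$ be a holomorphic family of smooth hypersurfaces over a domain in $\CC$. The flat Gauss--Manin connection on the spaces $H_z$ preserves $Q$, and it acts on residues by differentiating the rational form. It splits as $\nabla=\nabla^0+\Theta\,dz+\Theta^*d\bar z$. Here $\nabla^0$ preserves the Hodge norm and the Hodge decomposition, $\Theta$ maps $H^{a,b}$ to $H^{a-1,b+1}$, and $\Theta^*$ is the adjoint of $\Theta$.
\end{prop}

\section{Slice-Volume}\label{sec:slice}

\subsection{Assumptions and Main Results}

Our only assumptions on $L$ are:
\begin{itemize}
\item[A1] The set $L$ lies in $B_1^n$.
\item[A2] The set $L$ is semialgebraic of complexity $(s,d,\tau)$.
\end{itemize}
A set in $B^n_{2^j}$ satisfies A1 after rescaling, with $\tau+dj$ and $p+nj$ in place of $\tau$ and $p$.

\begin{thm}\label{thm:upper}
Under A1 and A2, a deterministic algorithm computes a rational number $\gamma$ and a real algebraic point $(\theta,t)\in\Omega$ with
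\[
\gamma-2^{-p}\le\Rad I_L(\theta,t)\le P^*\le\gamma
\]
in time $(sd)^{O(n^2)}p^{O(n)}\tau^{O(1)}$.
\end{thm}

The Exponential Time Hypothesis (ETH) states that, for some $c>0$, 3-SAT on $v$ variables cannot be solved in deterministic time $O(2^{cv})$.

\begin{thm}\label{thm:lower}
Assume ETH. There are constants $c>0$ and $n_0$ such that, in each fixed dimension $n\ge n_0$, no deterministic algorithm approximates $P^*$ within $2^{-p}$ in time $O_n\bigl((sdp\tau)^{cn^2}\bigr)$. This holds even for compact basic semialgebraic sets with $s\le n$.
\end{thm}

Both theorems are proved in Section~\ref{sec:complexity}.

\begin{exmp}\label{ex:lines}
Let $L=\{x\in B^2_1\mid x_2^2=2x_1^2\}$, a union of two diameters with irrational slopes. Then $P^*=2$, while every line with a rational equation has slice length $0$. An algorithm must therefore return algebraic hyperplanes. Any approximation of $\Rad I_L$ that it uses must be valid at every point of $\Omega$.
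\end{exmp}

\subsection{Slices as Fibers}

The formulation in \cite{MMTV} carries an orthonormal frame of the slicing plane. We avoid the frame by thickening each slice to a cylinder. For $\Fs\subseteq\R^m\times\R^n$, the fiber over $a\in\R^m$ is $\Fs_a=\{y\mid(a,y)\in\Fs\}$.

\begin{lem}\label{lem:cylinder}
Under A1, let
\begin{equation}\label{eq:cylinder}
\Fs=\{(\theta,t,y)\in\R^{n+1}\times\R^n\mid 0\le\theta\cdot y\le1,\quad t\theta+y-(\theta\cdot y)\theta\in L\}.
\end{equation}
For all $(\theta,t)\in\Omega$, the fiber $\Fs_{\theta,t}$ lies in $[-2,2]^n$ and has volume $\Rad I_L(\theta,t)$.
\end{lem}
\begin{proof}
Write $y=y'+\xi\theta$ with $y'\perp\theta$. The conditions are $\xi\in[0,1]$ and $t\theta+y'\in L$. The fiber is thus a right cylinder of height one over a translate of the slice, and $|y|^2\le2$ on it.
\end{proof}

\section{Stokes Constraints}\label{sec:stokes}

We first treat a single polynomial and regard all of its coefficients as parameters. Fix even integers $N,D\ge4$. \emph{The symbol $\Lambda$ denotes an integer $D^{cN}$, where $c$ is an absolute constant that may change from one occurrence to the next.} In particular, $\Lambda$ never depends on the polynomial or on the precision.

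\subsection{Signed Volumes}

Let $q(x)=x_1^D+\dots+x_N^D$ and $\ell=\lceil N/D\rceil$. Let $\mu$ be the measure $q(1,y)^{-\ell}dy$ on $\R^{N-1}$. The \emph{signed volume} of a real form $h$ of degree $D$ in $N$ variables is
\begin{equation}
\sigma(h)=\int_{\R^{N-1}}\sign h(1,y)\,d\mu(y).
\end{equation}
It is unchanged when $h$ is multiplied by a positive number, so we assume $0<\|h\|\le1$. The ratio $u(y)=h(1,y)/q(1,y)$ then lies in $[-1,1]$.

\begin{lem}\label{lem:small}
The mass of $\mu$ is at most $c_0=ND2^N$, and $\mu\{|u|\le\epsilon\}\le\Lambda(\epsilon/\|h\|)^{1/D}$ for every $\epsilon>0$.
\end{lem}
\begin{proof}
The exponent $\ell D-N$ is even and nonnegative. For a cone $K=-K$ in $\R^N$, polar coordinates give
\[
\mu\{y\mid(1,y)\in K\}=\frac{\ell D}{2}\int_{K\cap\{q\le1\}}x_1^{\ell D-N}dx\le ND\Vol(K\cap\{q\le1\}).
\]
Taking $K=\R^N$ bounds the mass. For $K=\{|h|\le\epsilon q\}$, the last set lies in $\{x\in[-1,1]^N\mid|h|\le\epsilon\}$. By Proposition~\ref{prop:remez}, its volume is at most $4N2^N(\epsilon/S)^{1/D}$, where $S=\sup_{[-1,1]^N}|h|$. Bernstein's inequality in each variable gives $|h|\le(1+\sqrt2)^{ND}S$ on the complex unit torus, which bounds each coefficient. Hence $\|h\|\le6^{ND}S$, and the claim follows.
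\end{proof}

Put $f_z=q+zh$ and $\mathcal U=\CC\setminus\{z\in\R\mid|z|\ge1\}$. For $z\in\mathcal U$, the form $f_z$ has no nonzero real root. The function
\begin{equation}
F(z)=\int_{\R^{N-1}}f_z(1,y)^{-\ell}dy=\int(1+zu)^{-\ell}d\mu
\end{equation}
is holomorphic on $\mathcal U$. Its values on a single ray determine $\sigma(h)$.

\begin{lem}\label{lem:inversion}
Let $\im\zeta=1$, $0\le\re\zeta\le1$, and $\phi=\arg\zeta$. If $T\|h\|\ge1$, then
\begin{equation}\label{eq:inversion}
\left|\sigma(h)-\Bigl(1-\frac{2\phi}\pi\Bigr)F(0)+\frac2\pi\int_0^T\im F(r\zeta)\frac{dr}r\right|\le\Lambda\,(T\|h\|)^{-1/(2D)}.
\end{equation}
\end{lem}
\begin{proof}
For $u\ne0$ put $Z=1+T\zeta u$. The substitution $w=1+r\zeta u$ gives
\[
\int_0^T\im(1+r\zeta u)^{-\ell}\frac{dr}r=\im\int_1^Z\frac{w^{-\ell}-1}{w-1}\,dw=-\arg Z+\sum_{j=1}^{\ell-1}\frac{\im Z^{-j}}j .
\]
We have $|Z|\ge\max(2^{-1/2},T|u|)$. The argument of $Z$ differs by at most $\pi\min(1,1/|Z|)$ from $\arg(Z-1)=\phi-\frac\pi2+\frac\pi2\sign u$. The integral therefore equals
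\[
\frac\pi2-\phi-\frac\pi2\sign u+O\bigl(2^\ell\min(1,1/(T|u|))\bigr).
\]
Integrate this against $\mu$, split the error term at $|u|=\|h\|(T\|h\|)^{-1/2}$, and apply Lemma~\ref{lem:small}.
\end{proof}

\subsection{The Stokes System}

For a form $P$ of degree $jD-N$ with $j\ge1$, and for $z\in\mathcal U$, define
\[
\mathcal I_z(P)=(j-1)!\int_{S^{N-1}}\frac{P\,\Xi}{f_z^j},
\]
and extend $\mathcal I_z$ linearly to sums of such forms. On the sphere, $\Xi$ is the surface measure.

Let $G$ be a form of degree $jD-N+1$, and let $\mathbf e$ be the Euler vector field. The form $\eta=Gf_z^{-j}\iota_{\partial_i}dx$ is invariant under scaling, so Cartan's formula gives $\partial_i(Gf_z^{-j})\,\Xi=-d(\iota_{\mathbf e}\eta)$. Stokes' theorem and differentiation under the integral sign yield
\begin{equation}\label{eq:stokes}
\mathcal I_z(G\,\partial_if_z-\partial_iG)=0,\qquad\frac d{dz}\mathcal I_z(P)=-\mathcal I_z(hP).
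\end{equation}

Let $\mathcal E$ be the span of the monomials of degrees $jD-N$ for $j\in1..N$. Its dimension $M$ is at most $\binom{ND}{N}\le(3D)^N$. Let $\Bs$ be the set of exponents $\alpha$ with $x^\alpha\in\mathcal E$ and all $\alpha_i\le D-2$. These exponents have $j\le N-1$, so $hx^\alpha\in\mathcal E$ for $\alpha\in\Bs$. The exponent $\alpha^0=(\ell D-N,0,\dots,0)$ lies in $\Bs$ because $N$ and $D$ are even.

Define a linear map $\St_z:\mathcal E\to\mathcal E$ as follows. For $\alpha\in\Bs$, let $\St_zx^\alpha=x^\alpha$. Otherwise, take the first $i$ with $\alpha_i\ge D-1$, put $G=x^\alpha/x_i^{D-1}$, and let
\begin{equation}\label{eq:operator}
\St_zx^\alpha=\frac{G\,\partial_if_z-\partial_iG}D=x^\alpha+\frac{zG\,\partial_ih-\partial_iG}D .
\end{equation}
The determinant $\Delta(z)=\det\St_z$ has degree at most $M$ in $z$ and in the coefficients of $h$. The map $\St_0$ is unipotent, and each column of $\St_z$ has $\ell^1$ norm at most $N+1+|z|$. Therefore
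\begin{equation}\label{eq:delta}
\Delta(0)=1,\qquad|\Delta(z)|\le(N+1+|z|)^M .
\end{equation}

\begin{lem}\label{lem:system}
Let $Y_\alpha(z)=\mathcal I_z(x^\alpha)$ for $\alpha\in\Bs$. Then $F=Y_{\alpha^0}/(2(\ell-1)!)$. At the points of $\mathcal U$ where $\Delta\neq0$,
\begin{equation}\label{eq:system}
Y'=A(z)Y,\qquad A_{\alpha\beta}(z)=-\bigl(\St_z^{-1}(hx^\alpha)\bigr)_\beta .
\end{equation}
The initial value does not depend on $h$. It is $Y_\alpha(0)=D\prod_i\frac2D\Gamma\bigl(\frac{\alpha_i+1}D\bigr)\le D2^N$ if all $\alpha_i$ are even, and $Y_\alpha(0)=0$ otherwise.
\end{lem}
\begin{proof}
Central projection of the two hemispheres onto $\{x_1=1\}$ gives the formula for $F$. If $P=\St_zc$, then \eqref{eq:stokes} gives $\mathcal I_z(P)=\sum_{\beta\in\Bs}c_\beta Y_\beta(z)$. Taking $P=hx^\alpha$ proves \eqref{eq:system}. Polar coordinates give $Y_\alpha(0)=D\int_{\R^N}x^\alpha e^{-q}dx$, which factors into Gamma values, and $\Gamma(\xi)\le1/\xi$ on $(0,1]$.
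\end{proof}

\subsection{Uniform Stability}

The matrix $A(z)$ can be very large, and Gr\"onwall's inequality would lose an exponential. The following estimate replaces it. It covers every solution of \eqref{eq:system} and every $h$, however singular the set $\{h=0\}$ is.

\begin{thm}\label{thm:stable}
For each $h$ with $\|h\|\le1$, there are norms $|\cdot|_z$ on $\CC^{\Bs}$, defined where $\Delta(z)\ne0$, with the following properties.
\begin{enumerate}
\item[(a)] Suppose that $\Delta$ has no zero in the disc $|z-w|<2\rho$. Then every solution $\mathbf y$ of \eqref{eq:system} on this disc satisfies $|\mathbf y(z)|_z\le2^\Lambda|\mathbf y(w)|_w$ for $|z-w|\le\rho$.
\item[(b)] Suppose that $0<\delta\le1$ and $|1-z/z'|\ge\delta$ for every zero $z'$ of $\Delta$. Then $|\cdot|_z$ and the Euclidean norm agree up to a factor $((2+|z|)/\delta)^\Lambda$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:hodge}.
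\end{proof}

\section{Rational Approximation}\label{sec:rational}

In this section, a polynomial in $h$ means a polynomial in the real coefficients of $h$.

\subsection{Continuation along Fixed Rays}

Let $J=4M$ and $\zeta_\nu=\nu/J+\ii$ for $\nu\in1..J$.

\begin{lem}\label{lem:rays}
For every $p\ge1$ there are real polynomials $U_\nu(h)$ and $W_\nu(h)\ge0$ of degree at most $\Lambda p^2$, for $\nu\in1..J$, and a rational number $\beta\ge2^{-\Lambda p^2}$, with the following property. Whenever $2^{-p}\le\|h\|\le1$, at least $3J/4$ of the indices $\nu$ satisfy
\[
W_\nu(h)\ge\beta,\qquad\left|\frac{U_\nu(h)}{W_\nu(h)}-\sigma(h)\right|\le2^{-p}.
\]
\end{lem}
\begin{proof}
\textbf{Discs.} The sectors $\Sigma_\nu=\{z\mid|\re z-(\nu/J)\im z|<\im z/(2J)\}$ are disjoint. Call $\nu$ \emph{good} for $h$ if $\Sigma_\nu$ contains no zero of $\Delta$. At least $J-M=3J/4$ indices are good. Put
\[
\delta=\frac1{8J},\qquad r_0=0,\qquad r_1=\frac{(N+2)^{-M}}{12},\qquad r_{j+1}=\Bigl(1+\frac\delta4\Bigr)r_j\quad(j\ge1).
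\]
Choose $K\le\Lambda p$ so that $T=r_K\geq 2^p$ and the right side of \eqref{eq:inversion} is at most $2^{-p-1}$ for all $\|h\|\ge2^{-p}$. Let $\mathbb D_j$ be the closed disc with center $w_j=r_j\zeta_\nu$ and radius $\rho_j$, where $\rho_0=3r_1$ and $\rho_j=\delta r_j$ for $j\ge1$. These discs lie in $\mathcal U$, they do not depend on $h$, and $|w_{j+1}-w_j|\le\rho_j/2$.

Suppose that $\nu$ is good, and let $z'$ be a zero of $\Delta$. We claim that
\begin{equation}\label{eq:separation}
|z'-w_j|\ge2\rho_j,\qquad|1-z/z'|\ge\delta/3\quad\text{for all }z\in\mathbb D_j .
\end{equation}
By \eqref{eq:delta} and the Schwarz lemma, $|\Delta(z)-1|\le2(N+2)^M|z|$ on the unit disc. Thus $|z'|\ge2\rho_0$, which settles $j=0$. For $j\ge1$, the open disc of radius $2\rho_j=r_j/(4J)$ about $w_j$ lies in $\Sigma_\nu$. For $z\in\mathbb D_j$ we then have $|z-z'|\ge\delta r_j\ge\delta|z|/2$, so $|z'|\le(3/\delta)|z-z'|$. This proves \eqref{eq:separation}.

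\textbf{Approximant.} Let $\Phi(z,w)$ be the transition matrix of \eqref{eq:system} along the chain of discs. Its Taylor polynomial of order $k$ at $w$ is
\begin{equation}\label{eq:taylor}
\Phi_k(z,w)=\sum_{i=0}^k\frac{C_i(w)}{\Delta(w)^i}\frac{(z-w)^i}{i!},\qquad C_0=I,\quad C_{i+1}=\Delta C_i'-i\Delta'C_i+C_i\,(\Delta A).
\end{equation}
The matrix $C_i$ is polynomial in $(z,h)$, of degree at most $iM$ in $h$. For $z\in[w_j,w_{j+1}]$ and $j<K$, put
\[
\widetilde Y(z)=\Phi_k(z,w_j)\,\Phi_k(w_j,w_{j-1})\cdots\Phi_k(w_1,w_0)\,Y(0),\qquad\widetilde F=\frac{\widetilde Y_{\alpha^0}}{2(\ell-1)!}.
\]
Define
\begin{equation}\label{eq:UW}
W_\nu=\prod_{j=0}^{K-1}|\Delta(w_j)|^{2k},\qquad U_\nu=W_\nu\left[\Bigl(1-\frac{2\arg\zeta_\nu}\pi\Bigr)F(0)-\frac2\pi\int_0^T\im\widetilde F(r\zeta_\nu)\frac{dr}r\right].
\end{equation}
The integral converges because $\widetilde F(0)$ is real. The factor $W_\nu$ clears all denominators, so $U_\nu$ and $W_\nu$ are real polynomials in $h$ of degree at most $2KkM$. Since $\Delta(z)=\prod_{z'}(1-z/z')$, a good index has $W_\nu(h)\ge\beta:=(\delta/3)^{2KkM}$.

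\textbf{Error.} Let $\nu$ be good. By \eqref{eq:separation}, Theorem~\ref{thm:stable}(a) applies on each disc and Theorem~\ref{thm:stable}(b) applies at both ends of any part of the chain. As $K\le\Lambda p$ and $T\le2^{\Lambda p}$, there is a number $C=2^{\Lambda p}$, independent of $h$ and $k$, with
\[
\|\Phi(z,w_i)\|\le C\qquad(0\le i\le j<K,\ z\in\mathbb D_j).
\]
For $z\in[w_j,w_{j+1}]$, Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\|\Phi(z,w_j)-\Phi_k(z,w_j)\|\le2C\bigl(|z-w_j|/\rho_j\bigr)^{k+1}\le C2^{-k}.
\end{equation}
Write each factor of $\widetilde Y$ as the exact matrix plus an error, and expand the product. A term with $a$ errors has at most $a+1$ runs of exact factors. Each run is a transition matrix of norm at most $C$. If $KC^22^{-k}\le1$, it follows that
\[
|\widetilde Y(z)-Y(z)|\le C\bigl((1+C^22^{-k})^K-1\bigr)|Y(0)|\le2KC^32^{-k}|Y(0)|.
\]
On the first segment, \eqref{eq:cauchy} gives the same bound with an extra factor $r/r_1$. Every other segment has measure at most $1$ for $dr/r$. Replacing $F$ by $\widetilde F$ therefore changes the integral in \eqref{eq:inversion} by at most $2K^2C^32^{-k}|Y(0)|$. This is at most $2^{-p-1}$ for a suitable $k=\Lambda p$. The degree is then $2KkM\le\Lambda p^2$.
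\end{proof}

\subsection{Combining the Rays}

The set of good indices depends on $h$. The next lemma recovers the common value of the good rays without knowing which they are.

\begin{lem}\label{lem:median}
Let $0<\eta\le1/(40J)$. For $r\in\R^J$ define
\[
\psi(\xi)=\frac{1+\xi^2}{\eta^6+\xi^2},\qquad m_\nu=\frac1{1+r_\nu^2}\prod_{\nu'=1}^J\psi(r_\nu-r_{\nu'}),\qquad\med(r)=\frac{\sum_\nu m_\nu r_\nu}{\sum_\nu m_\nu}.
\]
Then $\med$ is a rational function of degree $O(J^2)$ with a positive denominator. If $|v|\le1$ and at least $3J/4$ of the indices satisfy $|r_\nu-v|\le\eta^3/2$, then $|\med(r)-v|\le3\eta$.
\end{lem}
\begin{proof}
The polynomial $\prod_\nu(1+r_\nu^2)\prod_{\nu,\nu'}(\eta^6+(r_\nu-r_{\nu'})^2)$ is a positive common denominator of the weights, which gives the first claim.

Let $g\ge3J/4$ be the number of accurate indices, and note that $1\le\psi\le\eta^{-6}$. An accurate index has $m_\nu\ge(2\eta^6)^{-g}/5$. If $|r_\nu-v|\ge2\eta$, then $r_\nu$ is at distance at least $\eta$ from every accurate value. Using $J-g\le g/3$, we obtain
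\[
m_\nu|r_\nu-v|\le2(1+r_\nu^2)m_\nu\le2(2\eta^{-2})^g\eta^{-6(J-g)}\le2(2\eta^{-4})^g .
\]
Each such index contributes at most $10(4\eta^2)^g\le40\eta^2$ to $|\med(r)-v|$. The remaining indices contribute at most $2\eta$ in total.
\end{proof}

\begin{thm}\label{thm:sigma}
For every $p\ge1$ there are integer polynomials $U(h)$ and $W(h)$ of degree at most $\Lambda p^2$, with $W>0$ everywhere, such that
\[
\left|\frac{U(h)}{W(h)}-\sigma(h)\right|\le2^{-p}\qquad\text{whenever }2^{-p}\le\|h\|\le1 .
\]
Their coefficients have $(\Lambda p)^{O(1)}$ bits. Given $N$, $D$, $p$ and a rational $h$ with $b$-bit coefficients, the values $U(h)$ and $W(h)$ can be computed in time $(\Lambda pb)^{O(1)}$.
\end{thm}
\begin{proof}
Let $\eta=2^{-p}/(40Jc_0)$ and $v=\sigma(h)/c_0$, so that $|v|\le1$ by Lemma~\ref{lem:small}. Apply Lemma~\ref{lem:rays} with a precision $p'\le\Lambda p$ such that $2^{-p'}\le\eta^3/8$. Let $\widehat U_\nu$ be a polynomial with rational coefficients that obeys the same degree bound as $U_\nu$ and satisfies $|\widehat U_\nu-U_\nu|\le\beta\eta^3/8$ on $\|h\|\le1$. Put
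\[
r_\nu(h)=\frac{\widehat U_\nu(h)}{c_0\,\bigl(W_\nu(h)+\beta\eta^3/16\bigr)}.
\]
These denominators are positive everywhere. For an index supplied by Lemma~\ref{lem:rays}, the approximation, the rounding and the shift of the denominator each contribute at most $\eta^3/8$ to $|r_\nu-v|$. By Lemma~\ref{lem:median}, the function $c_0\med(r_1,\dots,r_J)$ is within $3c_0\eta\le2^{-p}$ of $\sigma(h)$. Clearing denominators multiplies the degree by $O(J^3)\le\Lambda$. Appendix~\ref{app:bits} specifies $\widehat U_\nu$ and verifies the bounds on bit size and time.
\end{proof}

\subsection{Extension to Semialgebraic Families}

\begin{thm}\label{thm:family}
Let $\Fs\subseteq\R^m\times\R^n$ have complexity $(s,d,\tau)$, with $m,n\ge1$, and let $p\ge1$. In time
\begin{equation}\label{eq:time}
\bigl((sd)^{m+n}p\bigr)^{O(m)}\tau^{O(1)}
\end{equation}
one can compute:
\begin{enumerate}
\item[(i)] a list of $(sd)^{O(m+n)}$ polynomials on $\R^m$ of degree $O(sd)$, which does not depend on $p$;
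\item[(ii)] for each cell $C$ of this list, integer polynomials $U_C$ and $W_C$ of degree at most $(sd)^{O(m+n)}p^2$, with $W_C>0$ on $C$, such that
\[
\left|\Vol_n(\Fs_a)-\frac{U_C(a)}{W_C(a)}\right|\le2^{-p}\qquad\text{for every }a\in C\text{ with }\Fs_a\subseteq[-2,2]^n .
\]
\end{enumerate}
\end{thm}
\begin{proof}
After multiplying the fibers by at most two unit intervals, we may assume that $n\ge3$ is odd. Let $g_1,\dots,g_s$ be the defining polynomials. Put $N=n+1$ and $D=2sd$, so that $\Lambda=(sd)^{O(n)}$.

\textbf{Reduction to signs.} We use the linear algebra of sign determination \cite{BKR}. Compute the set $\Sigma\subseteq\{-1,0,1\}^s$ of sign vectors of $(g_1,\dots,g_s)$ on $\R^{m+n}$. The monomials $\varsigma\mapsto\varsigma^e$ with $e\in\{0,1,2\}^s$ span all functions on $\Sigma$. A basis among them, with exponent set $E$, is found one coordinate at a time: multiply the current basis by $1,\varsigma_i,\varsigma_i^2$ and remove dependent elements. Expanding the truth value of the formula in this basis gives
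\begin{equation}\label{eq:signs}
I_\Fs(a,y)=\sum_{e\in E}c_e\sign g^e(a,y)\quad\text{for all }(a,y),\qquad g^e=\prod_ig_i^{e_i}.
\end{equation}
Here $|E|=|\Sigma|\le(sd)^{O(m+n)}$, and Cramer's rule gives $|c_e|\le|\Sigma|!$.

\textbf{Removal of the weight.} Let $\vartheta=2^{-p-4N}$, and define forms of degree $D$ in $x$ by
\[
h_e(a)=(\vartheta x_1)^D\,g^e\Bigl(a,\frac{x_2}{\vartheta x_1},\dots,\frac{x_N}{\vartheta x_1}\Bigr).
\]
By \eqref{eq:signs} and a change of variables,
\begin{equation}\label{eq:weight}
\vartheta^{-n}\sum_{e\in E}c_e\,\sigma(h_e(a))=\int_{\Fs_a}q(1,\vartheta y)^{-\ell}dy .
\end{equation}
On $[-2,2]^n$ the integrand lies in $[1-2N^2\vartheta,1]$. Hence \eqref{eq:weight} is within $2^{-p-1}$ of $\Vol_n(\Fs_a)$.

\textbf{Normalization.} Let $u_{e,\alpha}(a)$ be the $M_0=\binom{D+n}n$ coefficients of $g^e(a,\cdot)$. The list in (i) consists of all $u_{e,\alpha}$ and all $u_{e,\alpha}^2-u_{e,\alpha'}^2$. Fix a cell $C$ and an exponent $e$. If every $u_{e,\alpha}$ vanishes on $C$, then the term $e$ of \eqref{eq:weight} is zero and we drop it. Otherwise a fixed polynomial $u_e=\pm u_{e,\alpha}$ equals $\max_{\alpha'}|u_{e,\alpha'}|>0$ on $C$. The form $h_e^\circ=h_e/(M_0u_e)$ has the same signed volume as $h_e$, and
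\[
\vartheta^D/M_0\le\|h_e^\circ(a)\|\le1\qquad\text{for all }a\in C .
\]

\textbf{Substitution.} Choose $p'\le(sd)^{O(m+n)}p$ with $2^{-p'}\le\vartheta^D/M_0$ and $2^{-p'}\vartheta^{-n}\sum_e|c_e|\le2^{-p-1}$. Take $U/W$ from Theorem~\ref{thm:sigma} at precision $p'$, and let $k\le\Lambda p'^2$ be its degree bound. The approximant on $C$ is
\[
\vartheta^{-n}\sum_ec_e\,\frac{U(h_e^\circ(a))}{W(h_e^\circ(a))}.
\]
Its error is at most $2^{-p}$. The polynomial $\prod_e(M_0u_e)^kW(h_e^\circ)$ is a common denominator and is positive on $C$. Numerator and denominator have degree at most $k'=|E|kD\le(sd)^{O(m+n)}p^2$.

We never expand $U$ or $W$ as polynomials in $h$. The coefficients of $U_C$ and $W_C$ are recovered by interpolation from their values on $(0..k')^m$. By Theorem~\ref{thm:sigma}, each value takes time $((sd)^{m+n}p\tau)^{O(1)}$. At a grid point where $u_e=0$, the homogenizations $\xi^kU(h/\xi)$ and $\xi^kW(h/\xi)$ are evaluated at $\xi=0$ by univariate interpolation. There are $(sd)^{O(m(m+n))}$ cells, which gives \eqref{eq:time}.
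\end{proof}

\begin{cor}\label{cor:newman}
Under A1 and A2, suppose that no defining polynomial of $L$ vanishes identically on a hyperplane. Then for every $p\geq 1$, a single rational function of degree at most $C_Lp^2$, with no real poles, approximates $\Rad I_L$ within $2^{-p}$ on all of $\Omega$. The constant $C_L$ depends only on the description of $L$.
\end{cor}
\begin{proof}
For the family \eqref{eq:cylinder}, each $\|g^e(a,\cdot)\|$ is continuous and positive on the compact set $\Omega$. In the preceding proof, $M_0u_e$ can then be replaced by a constant.
\end{proof}

\begin{exmp}
The order $p^2$ cannot be lowered. For $L=B_1^2$ we have $\Rad I_L=2\sqrt{1-t^2}$. The substitution $t=(1-\xi^2)/(1+\xi^2)$ turns this into $4|\xi|/(1+\xi^2)$. An approximant of degree $k$ and error $2^{-p}$ thus gives one of degree at most $2k+2$ and error at most $2^{-p}$ for $|\xi|$ on $[-1,1]$. Newman's lower bound $\frac12e^{-9\sqrt{j}}$ in degree $j$ \cite{Newman} forces $k\ge cp^2$ for large $p$. The same argument near $\xi=0$ applies to any semialgebraic partition that does not depend on $p$.
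\end{exmp}

\section{Computational Complexity}\label{sec:complexity}

\subsection{Upper Bound}

\begin{thm}\label{thm:maxfiber}
Let $\Fs\subseteq\R^m\times\R^n$ and the nonempty set $\mathcal P\subseteq\R^m$ have complexity $(s,d,\tau)$. Suppose that $\Fs_a\subseteq[-2,2]^n$ for all $a\in\mathcal P$. In time \eqref{eq:time} one can compute $\gamma\in\Q$ and a real algebraic point $a^*\in\mathcal P$ with
\[
\gamma-2^{-p}\le\Vol_n(\Fs_{a^*})\le\sup_{a\in\mathcal P}\Vol_n(\Fs_a)\le\gamma .
\]
\end{thm}
\begin{proof}
Let $\widetilde V$ be the approximant of Theorem~\ref{thm:family} with error $\epsilon=2^{-p-2}$. For a rational $\gamma'$, we can decide whether $\widetilde V\ge\gamma'$ somewhere on $\mathcal P$, and find a witness if so. For each cell $C$, apply Proposition~\ref{prop:bpr} to $U_C-\gamma'W_C$ together with the polynomials defining $C$ and $\mathcal P$. The total time is of the form \eqref{eq:time}.

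After $O(n+p)$ bisection steps on $[-1,4^n+1]$, we obtain $\gamma'$ and $a^*\in\mathcal P$ with $\gamma'\le\widetilde V(a^*)\le\sup_{\mathcal P}\widetilde V\le\gamma'+\epsilon$. The value $\gamma=\gamma'+2\epsilon$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The family \eqref{eq:cylinder} has $m=n+1$ parameters and complexity $(s+2,3d,(nd\tau)^{O(1)})$. Apply Lemma~\ref{lem:cylinder} and Theorem~\ref{thm:maxfiber} with $\mathcal P=\Omega$.
\end{proof}

\subsection{Lower Bound}

A set of degree $d$ can consist of $d^{\Omega(n)}$ small balls, and a hyperplane can be placed through any $n$ of them. The reduction below shows that searching among these choices is hard.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The sparsification lemma \cite{IPZ} and the standard reduction from 3-SAT to Subset Sum \cite[Section 34.5]{CLRS} give the following consequence of ETH. For some $c_1>0$, Subset Sum with $v$ nonnegative integers and a target, all less than $2^v$, cannot be solved in time $O(2^{c_1v})$. Fix such an instance and a large dimension $n$. Put $k=\lfloor n/2\rfloor$ and $r=n-k$.

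\textbf{From Subset Sum to $k$-SUM.} Split the integers into $k$ groups of size at most $\lceil v/k\rceil$. Let $A_i$ be the set of subset sums of group $i$, with the target subtracted when $i=k$. All elements have absolute value at most $H_0=(v+1)2^v$. Put $H_1=3kH_0$. Translate $A_i$ by $H_1(k+1)^i$ for $i<k$, and translate $A_k$ by $-H_1\sum_{i<k}(k+1)^i$. Let $\mathcal A$ be the union of these disjoint translates.

Suppose that $k$ elements of $\mathcal A$ sum to zero, with $m_i$ of them from the $i$-th translate. Then $\sum_{i<k}(m_i-m_k)(k+1)^i=0$. Since $|m_i-m_k|\le k$, all $m_i$ are equal, and so all equal $1$. The instance is therefore solvable if and only if $k$ distinct elements of $\mathcal A$ sum to zero.

\textbf{From $k$-SUM to coplanar points.} Let $b\ge4$ be the least integer with $b^{r-1}\ge k2^{\lceil v/k\rceil}$. Then $|\mathcal A|\le b^{r-1}$ and $v=O_n(\log b)$. Assign distinct points $u_a$ of the grid $\mathcal G=(1..b)^r$ to the elements $a\in\mathcal A$. Define integer \emph{centers} $c(u)\in\R^r\times\R^k$ for $u\in\mathcal G$ by
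\[
c(u_a)=(u_a,\chi(a)),\quad\chi(a)=(1,a,\dots,a^{k-2},a^k),\qquad c(u)=(u,0)\ \text{ for all other }u .
\]
Let $m^*$ be the largest number of centers on one hyperplane.

A hyperplane that does not contain $\R^r\times\{0\}$ contains at most $b^{r-1}+|\mathcal A|<b^r-|\mathcal A|$ centers. Every other hyperplane has the form $\R^r\times H'$, for a linear hyperplane $H'\subset\R^k$, and contains $b^r-|\mathcal A|+\#\{a\mid\chi(a)\in H'\}$ centers. We also have
\[
\det\bigl(\chi(a_1),\dots,\chi(a_k)\bigr)=(a_1+\dots+a_k)\prod_{i<j}(a_j-a_i).
\]
Hence the instance is solvable if and only if $m^*\ge b^r-|\mathcal A|+k$.

\textbf{From points to a set of low degree.} Let $\lambda_1,\dots,\lambda_b$ be the Lagrange basis for the nodes $1..b$. The polynomials $3\lambda_j^2-2\lambda_j^3$ take the same values at the nodes and have zero derivative there. For $\xi\in\R^r$ put
\[
\widehat c(\xi)=\sum_{u\in\mathcal G}c(u)\prod_{i=1}^r\bigl(3\lambda_{u_i}^2-2\lambda_{u_i}^3\bigr)(\xi_i).
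\]
Its coefficients have $O_n(b\log b)$ bits over a common denominator. Choose a power of two $C=2^{O_n(b\log b)}$ such that $C\ge2n(b+1)^b$, all centers lie in $B^n_C$, and
\[
|\widehat c(\xi)-c(u)|\le C|\xi-u|^2\qquad\text{for }u\in\mathcal G,\ |\xi-u|\le1 .
\]
Let $\eta=C^{-c_n}$, for a sufficiently large integer $c_n$ that depends only on $n$. Writing $\xi=(x_1,\dots,x_r)$, define
\[
L=\Bigl\{x\in\R^n\ \Big|\ |x-\widehat c(\xi)|^2\le\eta^2,\quad\prod_{j=1}^b(x_i-j)^2\le C^2\eta^2\ \ \forall i\in1..r\Bigr\}.
\]
In each product $\prod_j(x_i-j)$, all factors but one have modulus at least $1/2$. The last $r$ constraints thus force $|\xi-u|\le C^2\eta$ for some $u\in\mathcal G$. Conversely, they hold whenever $|\xi-u|\le\eta$. It follows that $L$ contains the disjoint balls of radius $\eta(1-C^5\eta)$ about the centers, and lies in the union of the balls of radius $\eta(1+C^5\eta)\le2\eta$.

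An $n$-simplex spanned by centers has volume at least $1/n!$. The part of $B_C^n$ within $2\eta$ of a hyperplane has volume at most $4\eta(2C)^{n-1}<1/n!$. The centers of the balls met by any one hyperplane are therefore coplanar, so there are at most $m^*$ of them. Consequently
\[
m^*(1-C^5\eta)^{n-1}\le\frac{P^*}{\eta^{n-1}\Vol_{n-1}(B_1^{n-1})}\le m^*(1+C^5\eta)^{n-1}.
\]
Since $m^*\le b^r\le C^n$, the middle term is within $1/8$ of $m^*$ when $c_n$ is large.

\textbf{Cost.} Rescale $L$ by $1/(2C)$ to satisfy A1. The resulting set has $s=r+1\le n$, $d\le6nb$ and $\tau=O_n(b\log b)$, and a precision $p=O_n(b\log b)$ determines $m^*$. Thus $sdp\tau=O_n(b^4)$. For large $n$ we have $k(r-1)\ge n^2/5$, so $b=O_n(2^{5v/n^2})$. Constructing $L$ takes time $O_n(b^{O(n)})=O_n(2^{O(v/n)})$. An algorithm with running time $O_n((sdp\tau)^{cn^2})$ would add $O_n(2^{20cv})$. For $c=c_1/20$ and large $n$, this contradicts the choice of $c_1$.
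\end{proof}

\section{Extensions}\label{sec:extensions}

\subsection{Radon and X-Ray Transform Maximization}

Both of these problems are raised in \cite{MMTV}. Let $f:\R^n\to[0,1]$ be supported in $B_1^n$, and suppose that $\{(x,y_0)\mid0<y_0\le f(x)\}$ has complexity $(s,d,\tau)$. In \eqref{eq:cylinder}, add a fiber variable $y_0$ and replace membership in $L$ by $0<y_0\le f(t\theta+y-(\theta\cdot y)\theta)$. The fiber volume is then $\Rad f(\theta,t)$. For the X-ray transform of $I_L$, take the fibers $\{y\in\R\mid x+y\theta\in L\}$ over $(x,\theta)\in B^n_1\times S^{n-1}$. In both cases, Theorem~\ref{thm:maxfiber} maximizes the transform within the time bound of Theorem~\ref{thm:upper}.

\subsection{Nested Integration and Optimization}

The approximant in Theorem~\ref{thm:family} is semialgebraic and its error is uniform, so the theorem can be iterated. An \emph{expression} is built from semialgebraic functions $[0,1]^n\to[0,1]$ by the operations
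\[
1-f,\qquad fg,\qquad\frac{f+g}2,\qquad\sup_{x_I\in[0,1]^I}f,\qquad\inf_{x_I\in[0,1]^I}f,\qquad\int_{[0,1]^I}f\,dx_I,
\]
where $I\subseteq1..n$ is any nonempty block of variables.

\begin{thm}\label{thm:nested}
Consider an expression with $n\ge2$ variables and $b\ge1$ operations, whose initial functions have graphs of complexity $(s,d,\tau)$. In time $(sdp\tau)^{n^{O(b)}}$ one can compute a quantifier-free description of a semialgebraic function that is everywhere within $2^{-p}$ of the expression.
\end{thm}
\begin{proof}
Process the operations from the inside out. All operations other than integration preserve semialgebraic functions, and are carried out exactly by Proposition~\ref{prop:bpr}. For an integral, apply Theorem~\ref{thm:family} at precision $p+b$ to the region under the graph of the current approximant, and truncate the result to $[0,1]$.

Each operation is $1$-Lipschitz in each argument for the uniform norm, so the total error is at most $b2^{-p-b}\le2^{-p}$. The same induction shows that every subexpression is a uniform limit of semialgebraic functions, so all integrands are measurable. Each step raises a common bound on the complexity and the precision to a power $n^{O(1)}$.
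\end{proof}

In fixed dimension, this gives polynomial-time approximation of the maximal halfspace depth $\sup_x\inf_\theta\Vol_n\{y\in L\mid\theta\cdot(y-x)\ge0\}$, which is studied for polytopal measures in \cite{BDM2}. It also covers the margin $\inf_\theta(\Rad I_L(\theta,0)-\Rad I_{L'}(\theta,0))$ in the hypothesis of the Busemann--Petty problem.

\section{Conclusion}\label{sec:conclusion}

The largest slice of a semialgebraic set can be approximated to $p$ bits in polynomial time in every fixed dimension. The exponent is $O(n^2)$, and under ETH this order is necessary. The same method optimizes volumes over any semialgebraic family with bounded fibers.

These are complexity results. The constants are large, and the algorithm has not been implemented. It also does not decide whether $P^*$ equals a given rational number. It remains open whether the factor $p^{O(n)}$ can be replaced by $p^{O(1)}$, and whether the exponent $n^2$ is needed when $L$ is convex.

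\appendix

\section{Stability of the Stokes System}\label{app:hodge}

This appendix proves Theorem~\ref{thm:stable}. Fix $h$ with $\|h\|\le1$, and let $X_z=\{f_z=0\}\subset\mathbb P^{N-1}$. For $\Delta(z)\ne0$ put
\[
\kappa(z)=(2+|z|)\max\bigl(1,|\Delta(z)|^{-1}\bigr)\ge2 .
\]

\subsection{A Basis of Residues}

\begin{lem}\label{lem:basis}
Let $\Delta(z)\ne0$. Then $\lambda=\min\{|\operatorname{grad}f_z(x)|:x\in\CC^N,\ |x|=1\}$ is at least $\kappa(z)^{-\Lambda}$, so $X_z$ is smooth. The classes $\omega_\alpha=[x^\alpha]$, for $\alpha\in\Bs$, form a basis of $H_z$, and $\nabla_{\partial/\partial z}\,\omega=A\omega$.
\end{lem}
\begin{proof}
Given a unit vector $x$, choose $i$ with $|x_i|\ge N^{-1/2}$. Let $c=\St_z^{-1}x_i^{N(D-1)}$. Cramer's rule and Hadamard's inequality give $|c_\alpha|\le(N+1+|z|)^M/|\Delta(z)|$. No exponent of the top degree $N(D-1)$ lies in $\Bs$. By \eqref{eq:operator}, the top-degree part of the identity $x_i^{N(D-1)}=\St_zc$ is
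\[
x_i^{N(D-1)}=\frac1D\sum_{|\alpha|=N(D-1)}c_\alpha\,G_\alpha\,\partial_{i(\alpha)}f_z,
\]
where each $G_\alpha$ is a monomial. Evaluating at $x$ gives $N^{-ND}\le|\operatorname{grad}f_z(x)|\sum_\alpha|c_\alpha|$, which bounds $\lambda$.

The primitive $\iota_{\mathbf e}\eta$ used for \eqref{eq:stokes} descends to $\mathbb P^{N-1}\setminus X_z$. Both identities in \eqref{eq:stokes} therefore hold for residue classes. As in Lemma~\ref{lem:system}, the $\omega_\alpha$ span the residues of all elements of $\mathcal E$ and satisfy the stated system. These residues span $H_z$ by Proposition~\ref{prop:griffiths}. The dimension of $H_z$ does not depend on $z$, and the same proposition at $z=0$ shows that it equals $|\Bs|$.
\end{proof}

\subsection{Hodge Norms of the Basis}

\begin{lem}\label{lem:hodgeupper}
If $\Delta(z)\ne0$, then $\|\omega_\alpha\|\le\kappa(z)^\Lambda$ for all $\alpha\in\Bs$.
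\end{lem}
\begin{proof}
Write $f=f_z$ and $b=N+|z|\ge\|f\|$. Put $\epsilon=\lambda/(2^{D+1}b)$, which is at most $1$ because $\lambda\le Db$. On $\widehat X=\{x\in\CC^N\mid|x|=1,\ f(x)=0\}$, define the unit normal $\mathbf n(x)=\overline{\operatorname{grad}f(x)}/|\operatorname{grad}f(x)|$. For $|\xi|\le\epsilon$, Taylor expansion gives
\[
|f(x+\xi\mathbf n)|\ge\lambda|\xi|-2^Db|\xi|^2\ge\lambda|\xi|/2 .
\]
The circles $\{x+\xi\mathbf n\mid|\xi|=\epsilon'\}$ thus define a map from the normal circle bundle of $X_z$ into $\mathbb P^{N-1}\setminus X_z$, for each $\epsilon'\in(0,\epsilon]$. These maps are homotopic, and for small $\epsilon'$ they parameterize a thin tube. Integration over the circles of radius $\epsilon$ therefore produces a smooth closed representative of $\omega_\alpha$.

Let $|\alpha|=jD-N$. Take $N-2$ unit tangent vectors of $X_z$ and lift them horizontally to unit tangent vectors $v_1,\dots,v_{N-2}$ of $\widehat X$ at $x$. Up to sign, the value of the representative on them is
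\[
\frac{(j-1)!}{2\pi\ii}\oint_{|\xi|=\epsilon}\frac{(x+\xi\mathbf n)^\alpha}{f(x+\xi\mathbf n)^j}\,\det\bigl(x+\xi\mathbf n,\ \mathbf n,\ v_1+\xi\,d\mathbf n(v_1),\dots,v_{N-2}+\xi\,d\mathbf n(v_{N-2})\bigr)\,d\xi .
\]
Since $|d\mathbf n(v_i)|\le D^2b/\lambda\le1/\epsilon$, each column has norm at most $2$. The value is at most $N!\,2^{ND+N}(2/(\lambda\epsilon))^j\le\kappa^\Lambda$. The volume of $X_z$ is $D\pi^{N-2}/(N-2)!$, so the $L^2$ norm of the representative is also at most $\kappa^\Lambda$.
\end{proof}

Let $\mathbf Q(z)$ be the matrix with entries $Q(\omega_\alpha,\omega_\beta)$.

\begin{lem}\label{lem:hodgelower}
Under the hypothesis of Theorem~\ref{thm:stable}(b), both $\kappa(z)$ and $\|\mathbf Q(z)^{-1}\|$ are at most $((2+|z|)/\delta)^\Lambda$.
\end{lem}
\begin{proof}
Since $\Delta(0)=1$, factoring $\Delta$ gives $|\Delta(z)|\ge\delta^M$. This bounds $\kappa(z)$.

Away from the zeros of $\Delta$, the function $\det\mathbf Q$ is single-valued, holomorphic and nonzero. By Lemma~\ref{lem:hodgeupper}, it satisfies $|\det\mathbf Q|\le\kappa^{\Lambda_0}$ there, for an integer $\Lambda_0\le\Lambda$. Hence $\Pi=\Delta^{\Lambda_0}\det\mathbf Q$ is bounded near each zero of $\Delta$ and has polynomial growth. It is therefore a polynomial of degree at most $(M+1)\Lambda_0$, and each of its zeros is a zero of $\Delta$.

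We evaluate $\Pi$ at $z=0$, where $\partial_if_0=Dx_i^{D-1}$. The map $\beta\mapsto\beta^*=(D-2,\dots,D-2)-\beta$ permutes $\Bs$. By Proposition~\ref{prop:griffiths}, the pairing $Q(\omega_\alpha,\omega_{\beta^*})$ vanishes if $|\alpha|<|\beta|$, and also if $|\alpha|=|\beta|$ and $\alpha\ne\beta$. For $\alpha=\beta$ it has modulus $(2\pi)^{N-2}D^{1-N}$. This matrix is triangular, so $|\Pi(0)|\ge D^{-NM}$.

Factoring $\Pi$ now gives $|\Pi(z)|\ge D^{-NM}\delta^{(M+1)\Lambda_0}$. Together with \eqref{eq:delta}, this yields $|\det\mathbf Q(z)|\ge(\delta/(2+|z|))^\Lambda$. The entries of $\mathbf Q(z)$ are at most $\kappa(z)^\Lambda$, and Cramer's rule finishes the proof.
\end{proof}

\subsection{Growth of Flat Sections}

The next estimate is classical \cite{GS,Schmid,Simpson}. We include the proof because we need its dependence on the rank.

\begin{lem}\label{lem:flat}
Suppose that $\Delta$ has no zero in $|z-w|<2\rho$. Every flat section $v$ on this disc satisfies $\|v(z)\|\le e^{2N\sqrt M}\|v(w)\|$ for $|z-w|\le\rho$.
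\end{lem}
\begin{proof}
Rescale the disc to the unit disc. Sorting the flatness of $\nabla$ by Hodge type gives
\[
\nabla^0_{\bar z}\Theta=0,\qquad[\nabla^0_z,\nabla^0_{\bar z}]=-[\Theta,\Theta^*].
\]
Let $\varphi=\tr(\Theta\Theta^*)$, and write $|\cdot|_F$ for the Frobenius norm. Then $\partial_z\varphi=\tr((\nabla^0_z\Theta)\Theta^*)$ and $\partial_{\bar z}\partial_z\varphi=|\nabla^0_z\Theta|_F^2+|[\Theta,\Theta^*]|_F^2$. Where $\varphi>0$, the Cauchy--Schwarz inequality gives
\[
\partial_{\bar z}\partial_z\log\varphi\ge|[\Theta,\Theta^*]|_F^2/\varphi .
\]
Let $\mathsf G$ act on $H^{a,b}$ as multiplication by $a$. Then $[\mathsf G,\Theta]=-\Theta$, so
\[
\varphi=-\tr\bigl(\mathsf G\,[\Theta,\Theta^*]\bigr)\le N\sqrt M\,|[\Theta,\Theta^*]|_F .
\]
Thus $\partial_{\bar z}\partial_z\log\varphi\ge\varphi/(N^2M)$. The Ahlfors--Schwarz lemma \cite{Ahlfors} states that a smooth $\varphi\geq 0$ on the unit disc with $\partial_{\bar z}\partial_z\log\varphi\ge c\varphi$ on $\{\varphi>0\}$, where $c>0$, satisfies $\varphi\le2/(c(1-|z|^2)^2)$. Hence $\varphi\le2N^2M/(1-|z|^2)^2$.

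A flat section has $\nabla^0v=-(\Theta\,dz+\Theta^*d\bar z)v$, so $|d\log\|v\||\le2\sqrt\varphi\,|dz|$ when $v \neq 0$. Integrating along a radius of length at most $1/2$ gives at most $\sqrt2\,(\log3)\,N\sqrt M\le2N\sqrt M$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

For $\mathbf y\in\CC^{\Bs}$, let $v=\sum_\beta(\mathbf Q(z)^{-1}\mathbf y)_\beta\,\omega_\beta$. This is the unique class in $H_z$ with $Q(\omega_\alpha,v)=\mathbf y_\alpha$ for all $\alpha$. Define $|\mathbf y|_z=\|v\|$.

The pairing $Q$ is flat and $\nabla_{\partial/\partial z}\,\omega=A\omega$. Hence $\mathbf y(z)$ solves \eqref{eq:system} exactly when $v(z)$ is flat, and Lemma~\ref{lem:flat} gives part (a). For part (b), we have
\[
|\mathbf y_\alpha|\le\|\omega_\alpha\|\,\|v\|,\qquad\|v\|\le M\,\|\mathbf Q(z)^{-1}\|\,|\mathbf y|\,\max_\beta\|\omega_\beta\| .
\]
Lemmas~\ref{lem:hodgeupper} and \ref{lem:hodgelower} bound all factors as required. \qed

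\section{Bit Sizes}\label{app:bits}

This appendix completes the proof of Theorem~\ref{thm:sigma}. Call a polynomial, or a matrix of polynomials, \emph{short} if it has degree $(\Lambda p)^{O(1)}$ and equals $P/c$, where $c$ is a positive integer, $P$ has Gaussian integer coefficients, and both $c$ and the sum of the absolute values of these coefficients are at most $2^{(\Lambda p)^{O(1)}}$. A sum or product of $(\Lambda p)^{O(1)}$ short polynomials is short, and we nest such operations a bounded number of times.

By \eqref{eq:operator}, the polynomials $D^M\Delta$ and $D^M\Delta A$ have integer coefficients in $(z,h)$, whose absolute values sum to at most $2^\Lambda$. By \eqref{eq:taylor}, $D^{iM}C_i$ has integer coefficients, and step $i$ of the recursion multiplies their absolute sum by at most $(i+1)2^\Lambda$. Thus all $C_i$ with $i\le k$ are short. The nodes $w_j$ and the numbers $\beta$ and $\eta$ are short as well, and so is each $W_\nu$.

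On each segment, $W_\nu\im\widetilde F(r\zeta_\nu)$ is a linear combination of the numbers $Y_\alpha(0)$ whose coefficients are short polynomials in $(r,h)$. The integral $\int_{r_j}^{r_{j+1}}r^i\,dr/r$ is rational for $i\ge1$, and it equals $\log(1+\delta/4)$ for $i=0$ and $j\ge1$. The term with $i=j=0$ does not occur. By \eqref{eq:UW}, $U_\nu$ is therefore a linear combination of at most $2M+1$ short real polynomials, with the coefficients
\[
\Bigl(1-\frac{2\arg\zeta_\nu}\pi\Bigr)F(0),\qquad\frac{Y_\alpha(0)}\pi,\qquad\frac{Y_\alpha(0)}\pi\log\Bigl(1+\frac\delta4\Bigr).
\]
These constants involve only $\pi$ and the values of $\arctan$, $\log$ and $\Gamma$ at explicit rationals. They can be computed to $b$ bits in time $(\Lambda b)^{O(1)}$ \cite{BZ}. Define $\widehat U_\nu$ by rounding them. A short polynomial is at most $2^{(\Lambda p)^{O(1)}}$ on $\|h\|\le1$, so $(\Lambda p)^{O(1)}$ bits suffice for $|\widehat U_\nu-U_\nu|\le\beta\eta^3/8$. Then $\widehat U_\nu$ is short. The numerator and denominator obtained from Lemma~\ref{lem:median} are short too. Multiplying both by the common denominator tracked above gives $U$ and $W$.

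To evaluate $U$ and $W$ at a rational $h$ with $b$-bit coefficients, substitute $h$ first. The univariate polynomials $\Delta(z)$ and $\Delta(z)A(z)$ are then obtained from determinants of size at most $M$. Formulas \eqref{eq:taylor} and \eqref{eq:UW} and Lemma~\ref{lem:median}, with denominators cleared, take $(\Lambda p)^{O(1)}$ further arithmetic operations. Every intermediate number is a value at $h$ of a short polynomial, so it has $(\Lambda pb)^{O(1)}$ bits. This gives the stated time. \qed

\begin{thebibliography}{99}

\bibitem{MMTV} J. Miller, C. Meroni, M. Tacchi, and M. Velasco, ``Maximizing slice-volumes of semialgebraic sets using sum-of-squares programming,'' arXiv:2403.04438, 2024.

\bibitem{BDM} M.-C. Brandenburg, J. A. De Loera, and C. Meroni, ``The best ways to slice a polytope,'' arXiv:2304.14239, 2023.

\bibitem{HLS} D. Henrion, J. B. Lasserre, and C. Savorgnan, ``Approximate volume and integration for basic semialgebraic sets,'' \emph{SIAM Review}, vol.~51, 2009.

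\bibitem{TLH} M. Tacchi, J. B. Lasserre, and D. Henrion, ``Stokes, Gibbs, and volume computation of semi-algebraic sets,'' \emph{Discrete Comput. Geom.}, vol.~69, 2023.

\bibitem{JL} A. Jasour and C. Lagoa, ``Convex constrained semialgebraic volume optimization: Application in systems and control,'' arXiv:1701.08910, 2017.

\bibitem{STL} C. Schlosser, M. Tacchi, and A. Lazarev, ``Convergence rates for the moment-SoS hierarchy,'' arXiv:2402.00436, 2024.

\bibitem{HL} D. Henrion and J. B. Lasserre, ``Volume of quasi-homogeneous sublevel sets: Two linear algebra deterministic algorithms with convergence rates,'' arXiv:2607.29269, 2026.

\bibitem{Koiran} P. Koiran, ``Approximating the volume of definable sets,'' in \emph{Proc. FOCS}, 1995.

\bibitem{KM} M. Karpinski and A. Macintyre, ``Approximating the volume of general Pfaffian bodies,'' in \emph{Structures in Logic and Computer Science}, Springer, 1997.

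\bibitem{LMS} P. Lairez, M. Mezzarobba, and M. Safey El Din, ``Computing the volume of compact semi-algebraic sets,'' in \emph{Proc. ISSAC}, 2019.

\bibitem{RW} L. Ramesh and N. Weiss, ``Exact volumes of semi-algebraic convex bodies,'' arXiv:2602.04707, 2026.

\bibitem{Griffiths} P. A. Griffiths, ``On the periods of certain rational integrals: I, II,'' \emph{Ann. of Math.}, vol.~90, 1969.

\bibitem{BLS} A. Bostan, P. Lairez, and B. Salvy, ``Creative telescoping for rational functions using the Griffiths--Dwork method,'' in \emph{Proc. ISSAC}, 2013.

\bibitem{Sertoz} E. C. Sert\"oz, ``Computing periods of hypersurfaces,'' \emph{Math. Comp.}, vol.~88, 2019.

\bibitem{GS} P. Griffiths and W. Schmid, ``Locally homogeneous complex manifolds,'' \emph{Acta Math.}, vol.~123, 1969.

\bibitem{Schmid} W. Schmid, ``Variation of Hodge structure: The singularities of the period mapping,'' \emph{Invent. Math.}, vol.~22, 1973.

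\bibitem{Simpson} C. T. Simpson, ``Harmonic bundles on noncompact curves,'' \emph{J. Amer. Math. Soc.}, vol.~3, 1990.

\bibitem{Abelian} ``A polynomial bound for the zeros of Abelian integrals,'' arXiv:2612.22725, 2026.

\bibitem{Newman} D. J. Newman, ``Rational approximation to $|x|$,'' \emph{Michigan Math. J.}, vol.~11, 1964.

\bibitem{BHH} N. Boull\'e, A. Herremans, and D. Huybrechs, ``Multivariate rational approximation of functions with curves of singularities,'' arXiv:2312.13202, 2023.

\bibitem{BN} G. Binyamini and D. Novikov, ``Complex cellular structures,'' \emph{Ann. of Math.}, vol.~190, 2019.

\bibitem{Erickson} J. Erickson, ``New lower bounds for convex hull problems in odd dimensions,'' \emph{SIAM J. Comput.}, vol.~28, 1999.

\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.

\bibitem{BPR} S. Basu, R. Pollack, and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

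\bibitem{BG} Yu. A. Brudnyi and M. I. Ganzburg, ``On an extremal problem for polynomials in $n$ variables,'' \emph{Math. USSR-Izv.}, vol.~7, 1973.

\bibitem{Voisin} C. Voisin, \emph{Hodge Theory and Complex Algebraic Geometry I, II}. Cambridge University Press, 2002--2003.

\bibitem{CG} J. A. Carlson and P. A. Griffiths, ``Infinitesimal variations of Hodge structure and the global Torelli problem,'' in \emph{Journ\'ees de G\'eom\'etrie Alg\'ebrique d'Angers}, Sijthoff \& Noordhoff, 1980.

\bibitem{BKR} M. Ben-Or, D. Kozen, and J. Reif, ``The complexity of elementary algebra and geometry,'' \emph{J. Comput. System Sci.}, vol.~32, 1986.

\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. System Sci.}, vol.~63, 2001.

\bibitem{CLRS} T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, \emph{Introduction to Algorithms}, 3rd ed. MIT Press, 2009.

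\bibitem{BDM2} M.-C. Brandenburg, J. A. De Loera, and C. Meroni, ``From ham-sandwich to centerpoints: Semialgebraic algorithms for cutting polytopal measures,'' arXiv:2607.02400, 2026.

\bibitem{Ahlfors} L. V. Ahlfors, ``An extension of Schwarz's lemma,'' \emph{Trans. Amer. Math. Soc.}, vol.~43, 1938.

\bibitem{BZ} R. P. Brent and P. Zimmermann, \emph{Modern Computer Arithmetic}. Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
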